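# Exact Worst-Case Orders of the Prokhorov Distance Between the Uniform Law on the Cube and the Empirical Measure of Dependent Observations

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $\rho_n$ be the Prokhorov distance between the uniform law on $[0,1]^d$, $d\ge2$, and the empirical measure of $n$ dependent observations having that law. Massart (1988) bounded $\rho_n$ by $n^{-1/d}$ times a power of $\log n$ under an exponential inequality $H(\alpha,\beta)$. We find the smallest valid power for every $\alpha$, $\beta$ and $d\ge 2$, and construct stationary sequences which attain it. We do the same under geometric strong mixing. When the strong mixing coefficients are $O(k^{-r})$, we show that the worst order of $\mathrm E\rho_n$ is exactly $n^{-r/(dr+1)}$.

## 1. Introduction

Let $d\ge2$ and let $P$ be Lebesgue measure on $[0,1]^d$. The observations $x_1,x_2,\dots$ all have law $P$; stationarity is not assumed. We write $P_n=n^{-1}\sum_{i\le n}\delta_{x_i}$, $\Delta_n=P_n-P$ and
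$$\rho_n=\inf\{\varepsilon>0:\ P_n(A)\le P(A^\varepsilon)+\varepsilon\ \text{ for all Borel sets }A\},$$
where $A^\varepsilon$ is the open $\varepsilon$-neighbourhood of $A$ in the supremum norm. Set $Lx=\log\max(x,e)$ and
$$\tau=\tfrac12\ \text{ if }d=2,\qquad \tau=0\ \text{ if }d\ge3 .$$

*Independent observations.* The order of $\rho_n$ was asked for by Dudley (1969), and found up to a logarithmic factor by Massart (1988). It is $((Ln)^{1+\tau}/n)^{1/d}$. This is due to Yukich (1989) for $d=2$, by way of the matching theorem of Leighton and Shor (1989), and to Shor and Yukich (1991) for $d\ge3$. For the planar matching problem even a limiting constant is now known to exist (Cheng, Otto and Palmieri (2026); Cheng, Otto, Palmieri and Wachtel (2026)).

*Dependent observations.* After the early work of Gaenssler (1970), Massart introduced the following assumption, for $0<\alpha\le2$ and $\beta\ge0$.

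$H(\alpha,\beta)$: there are positive constants $c_1,c_2,c_3$ such that, for every $n$ and every Borel set $A$,
$$\Pr\big(\sqrt n\,|\Delta_n(A)|>t\sigma(L\sigma^{-1})^\beta\big)\le c_1\exp(-c_2t^\alpha)$$
whenever $\sigma^2\ge P(A)(1-P(A))$ and $0<t\le c_3\sqrt n\,\sigma/Ln$.

He deduced that $\rho_n=O(((Ln)^{2+2/\alpha+2\beta}/n)^{1/d})$ a.s. Geometric strong mixing implies $H(1/2,1)$, which gives the exponent $8$. He also announced the exponent $2$ under $H(2,0)$.

Later work on dependent samples treats Wasserstein distances of finite order (Fournier and Guillin (2015), Borda (2021)) or Donsker classes (Dedecker, Kroll, Merlevède and Wendler (2026)). We know of no result that identifies the worst order of $\rho_n$ under $H(\alpha,\beta)$ or under a strong mixing rate.

We denote by $a(k)$ the strong mixing coefficient, that is, the supremum of $|\Pr(F\cap G)-\Pr(F)\Pr(G)|$ over $j$, $F\in\sigma(x_i,\ i\le j)$ and $G\in\sigma(x_i,\ i\ge j+k)$.

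### Statement of the results

In the three theorems $d\ge2$, every sequence has marginal law $P$, and $c,C$ are positive non-random constants.

**Theorem 1** (Assumption $H(\alpha,\beta)$). *Let $0<\alpha\le 2$, $\beta\ge0$ and*
$$\kappa=2/\alpha+\max(1+\beta,\ 2\beta+\tau).$$

(a) *If $H(\alpha,\beta)$ holds, then $\limsup_n\,(n/(Ln)^\kappa)^{1/d}\rho_n\le C$ a.s.*

(b) *There is a strictly stationary sequence satisfying $H(\alpha,\beta)$ for which $\liminf_n\,(n/(Ln)^\kappa)^{1/d}\rho_n\ge c$ a.s.*

**Theorem 2** (Exponential mixing rates). *Let $b,\gamma>0$ and $\kappa=1+\tau+1/\gamma$.*

(a) *If $a(k)=O(\exp(-bk^\gamma))$, then $\limsup_n\,(n/(Ln)^\kappa)^{1/d}\rho_n\le C$ a.s.*

(b) *There is a strictly stationary sequence with $a(k)=O(\exp(-bk^\gamma))$ for which $\liminf_n\,(n/(Ln)^\kappa)^{1/d}\rho_n\ge c$ a.s.*

**Theorem 3** (Polynomial mixing rates). *Let $r>0$.*

(a) *If $a(k)=O(k^{-r})$, then $\mathrm E\rho_n\le Cn^{-r/(dr+1)}$.*

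(b) *There is a strictly stationary sequence with $a(k)=O(k^{-r})$ for which $\liminf_n n^{r/(dr+1)}\rho_n\ge c$ a.s.*

### Comments

Theorem 1 says that Massart's exponent can be lowered by $\min(1+\beta,2-\tau)$ and by no more. Under $H(2,0)$ it gives $\kappa=2$ in every dimension $d\ge2$. The bound he announced is therefore optimal, and the later improvements for independent observations do not extend to $H(2,0)$.

Under geometric strong mixing, the exponent $8$ is replaced by the optimal values $2$ for $d\ge3$ and $5/2$ for $d=2$. The upper bound here uses only a simple blocking argument. The point is that the logarithm lost by blocking cannot be recovered.

All the almost sure bounds also hold in mean, by Corollary 1 and Fatou's lemma. Theorem 3(a) is proved in mean only.

The upper bounds rest on two tools.

- For $\alpha<2$, the tails in $H(\alpha,\beta)$ are too heavy for the usual chaining over curves. We show that the Leighton–Shor exponent can be reached by testing only polynomially many sets (Lemma 3).
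- Under polynomial mixing, even a union bound over the cells of a grid is too costly. We prove a deviation inequality for histograms whose constant does not depend on the number of cells (Proposition 1).

Part A contains the upper bounds and Part B the examples. The letters $c,C$ may change from line to line. They depend only on $d$ and on the parameters and constants in the assumptions.

## 2. Reduction to Dyadic Sets

A *$\mu$-cube* is a half-open dyadic cube of side $2^{-\mu}$ in $(0,1]^d$. Let $\mathscr Q_\mu$ be the set of $\mu$-cubes and $\mathscr B_\mu$ the set of their unions. The perimeter $s(B)$ of $B\in\mathscr B_\mu$ is the $(d-1)$-dimensional measure of its boundary. Parts (a) and (b) below are variants of Lemma 1 of Massart (1988).

**Lemma 1.** *Let $h=2^{-\mu}$.*

(a) $\rho_n\le3h+\max_{B\in\mathscr B_\mu}\big(\Delta_n(B)-h\,s(B)/(2d)\big)$.

(b) *For $B\in\mathscr B_\mu$, $\ \rho_n\ge c\min\big(h,\ |\Delta_n(B)|/(1+s(B))\big)$.*

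(c) *If $B\in\mathscr B_\mu$, $P_n(B)=0$ and $P(B)\ge2^dh$, then $\rho_n\ge h/4$.*

*Proof.* (a) Let $R\ge0$ be the maximum. Given $A$, let $B$ be the union of the $\mu$-cubes meeting $A$. Let $B^+$ consist of $B$ and the $\mu$-cubes sharing a face with it, so that $B^+\subset A^{3h}$. At least $(s(B)-2d)h^{1-d}$ boundary faces of $B$ are interior to the unit cube, and each is a face of a cube of $B^+\setminus B$. Hence $P(B^+\setminus B)\ge hs(B)/(2d)-h$, and $P_n(A)\le P_n(B)\le P(A^{3h})+h+R$.

(b) Let $\rho_n<\varepsilon\le h$. The set $B^\varepsilon\setminus B$ is covered by the $\varepsilon$-neighbourhoods of the boundary faces, so $\Delta_n(B)\le C\varepsilon(1+s(B))$. The same applies to the complement of $B$, whose perimeter is at most $s(B)+2d$.

(c) Let $A$ be the support of $P_n$. In each cube of $B$, the set $A^{h/4}$ misses the concentric cube of side $h/2$. Thus $P(A^{h/4})\le1-h$. ∎

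**Lemma 2.** *For $B\in\mathscr B_\mu$ there are numbers $b_Q\in[-1,1]$ such that*
$$\Delta_n(B)=\sum_{l=1}^\mu\sum_{Q\in\mathscr Q_l}b_Q\Delta_n(Q),\qquad\sum_{Q\in\mathscr Q_l}|b_Q|\le C2^{l(d-1)}s(B).$$

*Proof.* Let $f_l$ be the conditional expectation of $1_B$ given $\mathscr B_l$. For $Q\in\mathscr Q_l$, let $b_Q$ be the value of $f_l-f_{l-1}$ on $Q$. The identity holds because $f_\mu=1_B$ and $f_0$ is constant. Translation by $y$ changes $1_B$ by at most $d|y|s(B)$ in $L^1$. Averaging over $|y|\le2^{-l}$ gives $\|1_B-f_l\|_1\le C2^{-l}s(B)$, and the inequality follows. ∎

# A. The Upper Bounds

## 3. A Polynomial Family of Test Sets in the Plane

**Lemma 3.** *Let $d=2$ and $\mu\ge1$. There is a family $\mathscr F_\mu$ of at most $2^{C\mu}$ Borel sets such that every $B\in\mathscr B_\mu$ has a representation $1_B=\sum_{i=1}^N\pm1_{F_i}$, valid $P$-a.e., with $F_i\in\mathscr F_\mu$ and*
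$$N\le C2^\mu s(B),\qquad\sum_{i=1}^N\sqrt{P(F_i)}\le C\mu^{1/4}s(B).$$

As in Leighton and Shor (1989), the region between two successive approximations of a curve is cut into thin polygons. We then group neighbouring polygons into packets, each described by $O(\mu)$ bits. Step 1 is a lattice form of the curve surgery of Hernandez and Spector (2024).

*Proof.* Let $h=2^{-\mu}$. A *path* follows the edges of the grid of mesh $h$ in the unit square at unit speed. A closed path is *regular* if it spends time at most $C_0t$ in every ball of radius $t\ge h$, where $C_0$ is a large absolute constant.

*Step 1. Reduction to regular paths.* Orient the boundary of $B$ with $B$ on its left. It splits into closed paths of total length $s(B)$, whose winding numbers add up to $1_B$.

In one of these paths, choose a shortest subpath that joins two grid points, has length $\ell'>0$, and has its ends at $\ell^1$-distance at most $\ell'/2$. One exists, since the whole path qualifies. Let $g$ be a shortest path between these ends.

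The subpath followed by the reverse of $g$ is a closed path of length at most $3\ell'/2$, and it is regular. Indeed, by minimality, any two vertices of the subpath, other than the pair of ends, are at $\ell^1$-distance more than half the time separating them. The same is true on $g$.

Replacing the subpath by $g$ shortens the original path by at least $\ell'/2$. By iteration, $1_B$ is a.e. a sum of winding numbers of regular paths of total length at most $3s(B)$. It suffices to decompose the winding number of one regular path $\Gamma$, with its length $\ell$ in place of $s(B)$. Note that $2h\le\ell\le C_0$.

*Step 2. Second differences.* Put $h_j=2^jh$ and choose $J$ with $\ell\le h_J<2\ell$, so that $J\le C\mu$. Extend $\Gamma$ by a constant on $[\ell,h_J]$. For $0\le j<J$ and $0<i<2^{J-j}$ let
$$\theta_{j,i}=h_j^{-1}\big|\Gamma((i-1)h_j)-2\Gamma(ih_j)+\Gamma((i+1)h_j)\big|\le2,$$
and let $\theta_{j,0}=0$.

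Let $v_j$ be the step function obtained by averaging $\Gamma'$ over the dyadic intervals of length $h_j$. Then $\theta_{j,i}$ is the size of the jump of $v_j$ at $ih_j$. Moreover $v_j=\sum_{l=j}^{J-1}(v_l-v_{l+1})$, and the jumps of $v_l-v_{l+1}$ have $\ell^2$-norm at most $2h_l^{-1/2}\|v_l-v_{l+1}\|_2$. Hence
$$\Big(h_j\sum_i\theta_{j,i}^2\Big)^{1/2}\le2\sum_{l=j}^{J-1}2^{(j-l)/2}\|v_l-v_{l+1}\|_2 .$$
By orthogonality, $\sum_l\|v_l-v_{l+1}\|_2^2\le\ell$. Young's convolution inequality gives $\sum_{j,i}h_j\theta_{j,i}^2\le C\ell$. By the Cauchy–Schwarz inequality,
$$\sum_{j,i}h_j\theta_{j,i}\le C\sqrt\mu\,\ell.\tag{3.1}$$

*Step 3. Pentagons.* Let $\vartheta$ be the power of $2$ in $(\mu^{-1/2}/2,\mu^{-1/2}]$. Let $z_{j,i}$ be the point of $\vartheta h_j\mathbb Z^2$ nearest to $\Gamma(ih_j)$, with a fixed rule for ties. The closed polygon through the points $z_{j,i}$ is $\Gamma$ when $j=0$ and a single point when $j=J$. So the winding number of $\Gamma$ is $\sum_{j<J}\sum_iw_{j,i}$, where $w_{j,i}$ is the winding number of the closed pentagon
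$$z_{j,2i},\quad z_{j,2i+1},\quad z_{j,2i+2},\quad z_{j+1,i+1},\quad z_{j+1,i}.$$
Pentagons with $2ih_j\ge\ell$ are degenerate and are omitted. At most $\ell/h_j$ remain at level $j$. Give them the weights
$$\omega_{j,i}=1+(\theta_{j,2i}+\theta_{j,2i+1})/\vartheta\le9\mu,\qquad W_j=\sum_i\omega_{j,i}.$$

We have $|w_{j,i}|\le2$. The support of $w_{j,i}$ lies within distance $Ch_j(\vartheta+\theta_{j,2i+1})$ of the segment from $\Gamma(2ih_j)$ to $\Gamma((2i+2)h_j)$. Its area is therefore at most $Ch_j^2\vartheta\omega_{j,i}$.

If $w_{j,i}(y)\ne0$, then $\Gamma$ stays within $Ch_j$ of $y$ during $[2ih_j,(2i+2)h_j]$. By regularity, for given $j$ and $y$ this happens for at most $C$ indices $i$.

*Step 4. Packets.* Cut the pentagons of level $j$ into runs of consecutive indices. Do this so that every run has total weight at most $10\mu$, and all but the last have weight at least $\mu$.

The sum $f$ of the $w_{j,i}$ over a run is integer-valued and bounded by $C$. It is thus a signed sum of at most $C$ indicators of level sets $\{f\ge m\}$ and $\{f\le-m\}$, $m\ge1$. These level sets are the $F_i$. Their total number is at most $C\sum_j\ell/h_j\le C2^\mu\ell$.

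There are at most $1+W_j/\mu$ runs at level $j$. By the Cauchy–Schwarz inequality, their contribution to $\sum\sqrt{P(F_i)}$ is at most
$$Ch_j\sqrt{\vartheta W_j(1+W_j/\mu)}\le Ch_j\sqrt{\vartheta W_j}+C\mu^{-3/4}h_jW_j .$$
Since $\vartheta W_j\le5\ell/h_j$, the first terms sum to at most $C\ell$. By (3.1), $\sum_jh_jW_j\le C\mu\ell$, so the second terms sum to at most $C\mu^{1/4}\ell$.

*Step 5. Counting.* The pentagons of a run are determined by the following data:

- the level $j$ and the first two vertices of level $j$, for which there are at most $2^{C\mu}$ choices;
- the successive second differences of the vertices of level $j$;
- the differences $z_{j+1,i}-z_{j,2i}$.

After division by $\vartheta h_j$, a second difference is an integer vector of norm at most $2+\theta_{j,i}/\vartheta$, and a difference of the last kind is an integer vector of norm at most $1$. These data form a list of at most $C\mu$ integers whose absolute values sum to at most $C\mu$. There are at most $2^{C\mu}$ such lists. We take for $\mathscr F_\mu$ the level sets arising from all runs of all regular paths. ∎

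## 4. Proof of Theorems 1(a) and 2(a)

**Corollary 1.** *Let $d\ge2$, $u_n\ge0$ and $v_n\ge1/n$. Suppose that for every $K$ there is $C_K$ such that*
$$\sup_A\Pr\big(|\Delta_n(A)|>C_K(u_n\sqrt{P(A)}+v_n)\big)=O(n^{-K}).$$
*Then, for some $C$, $\ \Pr\big(\rho_n>C(u_n^2(Ln)^\tau+v_n)^{1/d}\big)=O(n^{-2})$.*

*Proof.* For $d\ge3$, let $\mathscr F_\mu=\bigcup_{l\le\mu}\mathscr Q_l$. In every dimension we can fix $K$ so that $\mathscr F_\mu$ has at most $n^{K-2}$ elements whenever $2\le2^\mu\le n$.

Put $\delta_n=(u_n^2(Ln)^\tau+v_n)^{1/d}$ and let $M\ge1$. We may assume $M\delta_n\le1/2$. Choose $h=2^{-\mu}$ in $[M\delta_n,2M\delta_n)$.

Outside an event of probability $O(n^{-2})$, we have $|\Delta_n(F)|\le C_K(u_n\sqrt{P(F)}+v_n)$ for all $F\in\mathscr F_\mu$. Apply Lemma 2 if $d\ge3$, and Lemma 3 if $d=2$; the finitely many exceptional null sets of Lemma 3 a.s. contain no observation. We get, for all $B\in\mathscr B_\mu$,
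$$|\Delta_n(B)|\le C\big(u_n\mu^{\tau/2}h^{1-d/2}+v_nh^{1-d}\big)s(B)\le CM^{-d/2}h\,s(B),$$
with $C$ independent of $M$. For $M$ large enough, Lemma 1(a) gives $\rho_n\le3h$. ∎

*Proof of Theorem 1(a).* Use $H(\alpha,\beta)$ with
$$t=(KLn/c_2)^{1/\alpha},\qquad\sigma=\sqrt{P(A)}+tLn/(c_3\sqrt n).$$
For large $n$ we have $L\sigma^{-1}\le Ln$. Corollary 1 therefore applies with $u_n^2=(Ln)^{2/\alpha+2\beta}/n$ and $v_n=(Ln)^{2/\alpha+1+\beta}/n$. ∎

*Proof of Theorem 2(a).* Let $q=\lceil((K+1)Ln/b)^{1/\gamma}\rceil$, so that $na(q)=O(n^{-K})$. Let $\xi_1,\dots,\xi_N$ be the variables $1_A(x_i)$, $i\le n$, with $i$ in one residue class modulo $q$. We have
$$\mathrm E\,|\mathrm E(\xi_j\mid\xi_1,\dots,\xi_{j-1})-P(A)|\le2a(q).$$
Hence their joint law is within total variation distance $2Na(q)$ of the product law. By Bernstein's inequality,
$$\Big|\sum_j(\xi_j-P(A))\Big|\le C_K\big(\sqrt{NP(A)Ln}+Ln\big)$$
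outside an event of probability $2n^{-K-1}+2Na(q)$. Summing over the $q$ classes shows that Corollary 1 applies with $u_n^2=v_n=(Ln)^{1+1/\gamma}/n$. ∎

## 5. Decoupling of Histograms (Proof of Theorem 3(a))

We use the following consequence of Grothendieck's inequality, due to Dehling and Philipp (1982). Let $X,Y$ be bounded random elements of a separable real Hilbert space, and let $a$ be the strong mixing coefficient between $\sigma(X)$ and $\sigma(Y)$. Then
$$|\mathrm E\langle X,Y\rangle-\langle\mathrm EX,\mathrm EY\rangle|\le10\,a\,\|X\|_\infty\|Y\|_\infty.\tag{5.1}$$

For bounded random vectors indexed by a finite set $\mathscr Q$, define
$$\mathfrak d(U,V)=\sum_{Q\in\mathscr Q}\ \sup_{t\in\mathbb R}\big|\mathrm E(U_Q-t)_+-\mathrm E(V_Q-t)_+\big|.$$
This quantity depends only on the two laws and satisfies the triangle inequality. It does not increase when the same independent vector is added to $U$ and to $V$.

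**Lemma 4.** *Let $U,V$ have nonnegative coordinates, with $\sum_QU_Q\le N$ and $\sum_QV_Q\le N$. Let $a$ be the strong mixing coefficient between them, and let $V^*$ be a copy of $V$ independent of $U$. Then $\mathfrak d(U+V,U+V^*)\le10\,aN$.*

*Proof.* Put $\varphi_U(Q,\omega)=(e^{i\omega U_Q}-1)/\omega$ and $G=\mathrm E\varphi_U\varphi_V-\mathrm E\varphi_U\,\mathrm E\varphi_V$. We use the identity
$$x_+=\frac x2+\frac1{2\pi}\int_{\mathbb R}\frac{1-\cos\omega x}{\omega^2}\,d\omega .$$
Since $U+V$ and $U+V^*$ have the same mean, it gives
$$\mathrm E(U_Q+V_Q-t)_+-\mathrm E(U_Q+V_Q^*-t)_+=-\frac1{2\pi}\operatorname{Re}\int e^{-i\omega t}G(Q,\omega)\,d\omega .$$
Choose a function $g$ of modulus one with $gG=|G|$. Apply (5.1) to $X=g\varphi_U$ and $Y=\overline{\varphi_V}$ in $L^2(\mathscr Q\times\mathbb R;\mathbb C)$, regarded as a real Hilbert space. We have $\|X\|^2=2\pi\sum_QU_Q\le2\pi N$, and likewise for $Y$. Hence $\sum_Q\int|G|\,d\omega\le20\pi aN$. ∎

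**Proposition 1.** *Assume $a(k)\le A_0k^{-r}$ for all $k\ge1$, and let $p=\max(1,r+\frac12)$. Let $\mathscr Q$ be a partition of the cube into Borel sets of equal measure $m/n$. Then, for $0<\lambda\le m$,*
$$\sum_{Q\in\mathscr Q}\mathrm E\big(n|\Delta_n(Q)|-\lambda\big)_+\le Cn\,(m/\lambda)^{p-1}\lambda^{-r},$$
*where $C$ depends only on $A_0$ and $r$.*

The use of a Cantor-like set of times in the proof is borrowed from Merlevède, Peligrad and Rio (2009).

*Proof.* The left side is at most $2n$, so we may assume $\lambda\ge8p$. Put $q=\lfloor\lambda/(8p)\rfloor$ and
$$\mathscr K=\{i\in\mathbb Z:\ (i\bmod4^lq)\ge2^{l-1}q\ \text{ for }l=1,\dots,n\}.$$
This set is periodic and has density at least $1/2$. For a shift $t_0$, call the times in $(\mathscr K+t_0)\cap[1,n]$ *retained*. Let $H_Q$ be the number of retained $i$ with $x_i\in Q$.

The average of $H_Q-\mathrm EH_Q$ over a period of shifts equals $n\Delta_n(Q)$ times the density of $\mathscr K$. By convexity it is enough to bound, for each fixed shift,
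$$\sum_Q\mathrm E\big(|H_Q-\mathrm EH_Q|-\lambda/2\big)_+.\tag{5.2}$$

*Decoupling.* An *$l$-block* is an interval $t_0+[j4^lq,(j+1)4^lq)$. Its first $2^{l-1}q$ times are not retained. For $1\le l\le n$, take for each $l$-block a copy of the histogram of its retained observations, these copies being independent, and let $H^l$ be their sum. Put $H^{n+1}=H$.

Consider an $(l+1)$-block with $N$ retained times, $l<n$. Three applications of Lemma 4 make its four $l$-blocks independent, at a cost of at most $30N\,a(2^{l-1}q)$ in $\mathfrak d$. Summing over the blocks,
$$\mathfrak d(H^{l+1},H^l)\le30n\,a(2^{l-1}q).$$
The same holds for $l=n$, because $[1,n]$ meets at most two $n$-blocks. Thus $\mathfrak d(H,H^1)\le Cnq^{-r}$.

For $y\ge0$ we have $(|x|-y)_+=(x-y)_++(x+y)_+-(x+y)$. Also $\mathrm EH=\mathrm EH^1$. So replacing $H$ by $H^1$ changes (5.2) by at most $Cn\lambda^{-r}$.

*The independent sum.* The variable $H^1_Q$ is a sum of independent terms with values in $[0,4q]$. Let $v_Q$ be its variance. For $x\ge\lambda/2$ the terms are bounded by $x/p$, and Bennett's inequality gives
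$$\Pr(|H^1_Q-\mathrm EH^1_Q|>x)\le2(epv_Q/x^2)^p.$$
Integrating over $x\ge\lambda/2$ bounds (5.2), written for $H^1$, by $C\lambda^{1-2p}\sum_Qv_Q^p$.

Now $v_Q\le2m\sum_{0\le k<4q}g_k(Q)$, where
$$g_k(Q)=\frac1m\sum_{i=1}^n\big|\operatorname{Cov}(1_Q(x_i),1_Q(x_{i+k}))\big|\in[0,1].$$
Apply (5.1) to the unit vectors $(\pm1_Q(x_i))_Q$ and $(1_Q(x_{i+k}))_Q$, with the signs of the covariances. This gives $\sum_Qg_k(Q)\le C(n/m)(k+1)^{-r}$.

Since $g_0+\dots+g_k\le k+1$, telescoping gives $(\sum_kg_k)^p\le p\sum_k(k+1)^{p-1}g_k$. As $p>r$, we obtain $\sum_Qv_Q^p\le Cnm^{p-1}\lambda^{p-r}$, which completes the proof. ∎

*Proof of Theorem 3(a).* Fix $\mu\ge1$. For $1\le l\le\mu$ put $j=\mu-l$ and
$$\lambda_l=\epsilon\,n2^{-ld}\,2^{-j}(j+1)^{-2},\qquad R_l=\frac1n\sum_{Q\in\mathscr Q_l}\big(n|\Delta_n(Q)|-\lambda_l\big)_+ .$$
By Lemma 2, $\Delta_n(B)\le C\epsilon2^{-\mu}s(B)+\sum_lR_l$ for every $B\in\mathscr B_\mu$. If $\epsilon\le1$ is a small enough constant, Lemma 1(a) yields $\rho_n\le3\cdot2^{-\mu}+\sum_lR_l$. By Proposition 1,
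$$\mathrm ER_l\le C(n2^{-\mu d})^{-r}\,2^{j(p-1-r(d-1))}(j+1)^{2(p-1+r)}.$$
This is summable in $j$, because $p-1<r\le r(d-1)$. Hence
$$\mathrm E\rho_n\le3\cdot2^{-\mu}+C(n2^{-\mu d})^{-r}.$$
It remains to take $2^{-\mu}$ of order $n^{-r/(dr+1)}$. ∎

*Remark.* With an additional factor equal to the number of cells in Proposition 1, the same computation would give only $n^{-r/(dr+d+1)}$.

# B. The Examples

Let $\Lambda=(0,1]^{d-1}\times(0,\frac12]$ and $\mathbf e=(0,\dots,0,\frac12)$. A *clustered sample* is built from points $y_i\in\Lambda$ and a partition of the indices into clusters. Each cluster receives an independent fair sign. We set $x_i=y_i+\mathbf e$ if the cluster of $i$ has sign $+$, and $x_i=y_i$ otherwise. When we speak of the location of a cluster, we mean that of its points $y_i$.

## 6. A Lower Bound for Clustered Samples in the Plane

**Lemma 5.** *Let $d=2$ and $\delta>0$. Let $\nu$ be an integer with $n^\delta\le2^\nu\le n^{1/10}$, and let $0<q\le n^{1/10}$. Fix $y_1,\dots,y_n$ and the clusters. Suppose there is $D\in\mathscr B_\nu$, with $D\subset\Lambda$ and $P(D)\ge2^{-\nu}$, such that:*

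- *every cluster meeting $D$ lies in a single $2\nu$-cube;*
- *every $2\nu$-cube $Q\subset D$ contains at most $nP(Q)/q$ clusters.*

*Then, for $n\ge n_0(\delta)$ and with $c=c(\delta)$,*
$$\Pr\big(\rho_n<c\sqrt{q/n}\,(Ln)^{3/4}\big)\le\exp(-cn^\delta).$$

The curve in the proof adapts the construction of Shor (1986).

*Proof.* Put $z=2^{-\nu}$ and $\eta=\sqrt{q/n}\,\nu^{3/4}$. Call the $2\nu$-cubes of $D$ *cells*.

Suppose some cell $Q$ contains fewer than $nP(Q)$ of the $y_i$. Lemma 1(b), applied to $Q\cup(Q+\mathbf e)$, gives $\rho_n\ge cz^4\ge cn^{-2/5}$, which is more than we need. We may thus assume that there is no such cell.

For a union of cells $B$, set
$$\xi(B)=P_n(B+\mathbf e)-P_n(B)=\Delta_n(B+\mathbf e)-\Delta_n(B).$$
Then $n\xi(B)$ is the sum of the signed sizes of the clusters in $B$. The variables $\xi(Q)$ are independent and symmetric. By the Cauchy–Schwarz inequality, the squared cluster sizes in a cell $Q$ add up to at least $qnP(Q)$. Khintchine's inequality therefore gives
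$$\mathrm E\,\xi(B)_+\ge c\sqrt{qP(B)/n}.\tag{6.1}$$

*A random curve in one square.* Fix a $\nu$-cube $S\subset D$. Use coordinates in which $S$ is the unit square, so that the cells have side $z$. Let $J=\lfloor\nu/6\rfloor$, $\vartheta=J^{-1/2}$ and $g_0\equiv\frac12$.

For $j=1,\dots,J$, cut $[0,1]$ into intervals $I$ of length $8^{-j}$. The *core* $C_I$ is the union of the cells whose centre $(t,y)$ has $t$ in the middle half of $I$ and satisfies $|y-g_{j-1}(t)|<\vartheta|I|/8$. Let $\epsilon_I$ be the sign of $\xi(C_I)$, with an independent fair coin in case of a tie. Define
$$g_j(t)=g_{j-1}(t)+\epsilon_I\,\vartheta\operatorname{dist}(t,\partial I),\qquad t\in I.$$
Let $B$ be the union of the cells of $S$ whose centres lie below the graph of $g_J$.

The centres of the cells of $C_I$ are at vertical distance more than $\vartheta|I|/8$ from $g_j$. They lie below $g_j$ exactly when $\epsilon_I=1$. All later curves stay within $\vartheta|I|/14$ of $g_j$. The centres of the cells of later cores stay within $(\frac1{14}+\frac1{64})\vartheta|I|<\vartheta|I|/8$ of $g_j$. Hence the cores are pairwise disjoint. Moreover $C_I\subset B$ if $\epsilon_I=1$, and $C_I\cap B=\emptyset$ otherwise.

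Each stage thus examines only cells that were not examined before. Given the earlier stages, the corresponding $\xi(Q)$ keep their original joint law. So the $\epsilon_I$ are independent fair signs, and the cells that are never examined contribute zero to $\mathrm E\xi(B)$.

Since $\vartheta8^{-J}\ge\sqrt{z/\nu}$ is much larger than $z$, we have $P(C_I)\ge c\vartheta|I|^2z^2$. Applying (6.1) conditionally,
$$\mathrm E\xi(B)=\sum_I\mathrm E\,\xi(C_I)_+\ge czJ\sqrt{\vartheta q/n}\ge cz\eta .$$
In the original coordinates $s(B)\le z(5+\int_0^1|g_J'|)$, and $\mathrm E\int_0^1|g_J'|^2=J\vartheta^2=1$. So $\mathrm E(z+s(B))^2\le Cz^2$.

*Combining the squares.* Let $N_S$ be the maximum of $|\xi(B')|/(z+s(B'))$ over unions of cells $B'\subset S$. The last two estimates and the Cauchy–Schwarz inequality give $\mathrm EN_S^2\ge c\eta^2$.

The variable $N_S$ is a seminorm of a Rademacher sum, so Kahane's inequality gives $\mathrm EN_S^4\le C(\mathrm EN_S^2)^2$. By the Paley–Zygmund inequality and symmetry, with probability at least $c$ some union of cells $B_S\subset S$ satisfies $\xi(B_S)\ge c\eta(z+s(B_S))$.

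These events are independent, and $D$ contains at least $1/z$ squares $S$. With probability at least $1-e^{-c/z}$, at least $c/z$ of the events occur. The union $B^*$ of the corresponding sets $B_S$ then satisfies $\xi(B^*)\ge c\eta(1+s(B^*))$. Lemma 1(b), applied to $B^*$ or to $B^*+\mathbf e$, gives $\rho_n\ge c\min(z^2,\eta)=c\eta$. ∎

## 7. An Extremal Sequence for $H(\alpha,\beta)$ (Proof of Theorem 1(b))

The sample will be strongly clustered in a small random part of the cube. A set fixed in advance has little overlap with that part, whereas the Prokhorov distance is free to look for it.

### Construction

For every integer $k$ larger than a suitable constant, let
$$n_k=2^{25dk},\qquad D_k=\{y\in\Lambda:\ \text{the first coordinate of }y\text{ lies in }(2^{-k},2^{1-k}]\}.$$
Thus $P(D_k)=2^{-k-1}$. Cut $D_k$ into equal dyadic cubes, called *cells*, with volume in $(2^{-d}k^\chi/n_k,\ k^\chi/n_k]$. Group the cells into equal dyadic cubes, called *zones*. The exponent $\chi$ and the zones are chosen as follows.

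(i) If $\kappa=2/\alpha+1+\beta$, take $\chi=\kappa$, and let each zone be a single cell.

Otherwise take $\chi=2/\alpha+2\beta-1\ge0$, so that $\kappa=\chi+1+\tau$, and:

(ii) if $d\ge3$, let each zone contain between $2^{-d}k$ and $k$ cells;

(iii) if $d=2$, let the zones be the $4k$-cubes of $D_k$.

Cut $\mathbb Z$ into intervals of length $n_k$, the *epochs* of level $k$, with an offset uniform modulo $n_k$. Declare each pair (epoch, zone) of level $k$ *active* with probability $2^{-k}$. Give each pair (epoch, cell) of level $k$ a fair sign. Let $(y_i)_{i\in\mathbb Z}$ be uniform on $\Lambda$. All these choices are independent.

If the zone of a cell $Q$ is active during the epoch $I$, the times $i\in I$ with $y_i\in Q$ form a cluster, carrying the sign of $(I,Q)$. Every other time is a cluster by itself, with its own sign. The resulting clustered sample $(x_i)$ is strictly stationary, with marginal law $P$.

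Let $\zeta_{I,Q}$ be the sign of $(I,Q)$ if the zone of $Q$ is active during $I$, and $0$ otherwise. Given the offsets and all the $\zeta_{I,Q}$, the $x_i$ are independent, and $x_i$ has density
$$1+\sum_{(I,Q):\,i\in I}\zeta_{I,Q}(1_{Q+\mathbf e}-1_Q)\le2 .$$

### Verification of $H(\alpha,\beta)$

We take $c_3=1$ and argue conditionally on the offsets. We may assume $t\ge1$. By passing to the complement we may also assume $P(A)\le\frac12$, so that $P(A)\le2\sigma^2$. Put
$$m=n\sigma^2,\qquad\ell=L\sigma^{-1},\qquad p=t^\alpha\le t^2,\qquad x=t\sqrt m\,\ell^\beta .$$
From $1\le t\le\sqrt m/Ln$ we get $\ell\le Ln$, and then
$$t\le\sqrt m,\qquad x\ge t\sqrt m,\qquad x\ge t^2\ell^{1+\beta}.\tag{7.1}$$
We must show that $\Pr(n|\Delta_n(A)|>x)\le Ce^{-cp}$.

Write $n\Delta_n(A)=M+\sum_kV_k$, where
$$V_k=\sum_{(I,Q)\text{ of level }k}\zeta_{I,Q}\,w_{I,Q},\qquad w_{I,Q}=\big|I\cap[1,n]\big|\,\big(P(A\cap(Q+\mathbf e))-P(A\cap Q)\big).$$
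Given the $\zeta_{I,Q}$, the term $M$ is a centred sum of independent indicators with variance at most $4m$. By Bernstein's inequality and (7.1), $\Pr(|M|>x/3)\le2e^{-ct^2}$.

Let $m_k=nP(A\cap(D_k\cup(D_k+\mathbf e)))$. At level $k$,
$$|w_{I,Q}|\le k^\chi,\qquad\sum_{I,Q}w_{I,Q}^2\le k^\chi m_k,\qquad m_k\le n2^{-k},\tag{7.2}$$
and $\sum_km_k\le2m$. Split $\sum_kV_k=V'+V''$, where $V'$ collects the levels $k\le k_0=\min(p,4\ell)$.

*Control of $V''$.* Suppose first that $k_0=p$. The $\zeta_{I,Q}$ are orthogonal, with variance $2^{-k}$ at level $k$. Hence
$$\mathrm E(V'')^2\le\sum_{k>p}2^{-k}k^\chi m_k\le Cme^{-p/2},$$
and Chebyshev's inequality gives $\Pr(|V''|>x/3)\le Ce^{-p/2}$.

Suppose next that $k_0=4\ell$. By (7.2), the squared coefficients of $V''$ sum to at most
$$n\sum_{k>4\ell}k^\chi2^{-k}\le Cne^{-2\ell}\le Cm.$$
Hoeffding's inequality, applied to the signs, gives $\Pr(|V''|>x/3)\le2e^{-ct^2}$.

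*Control of $V'$ in cases (ii) and (iii).* The squared coefficients sum to at most
$$2mk_0^\chi\le Cm\,p^{2/\alpha-1}\ell^{2\beta}=Cx^2/p.$$
Hoeffding's inequality gives $\Pr(|V'|>x/3)\le2e^{-cp}$.

*Control of $V'$ in case (i).* Here the $\zeta_{I,Q}$ are independent. Put $\lambda=\epsilon p/x$, where $\epsilon$ is a small constant. We have $k_0^{\chi-1}\le p^{2/\alpha-1}(4\ell)^{1+\beta}$. So, by (7.1) and (7.2), $\lambda|w_{I,Q}|\le4^{1+\beta}\epsilon k\le k/2$ at every level $k\le k_0$. Therefore
$$\log\mathrm Ee^{\pm\lambda V'}\le\sum_{k\le k_0}2^{-k}\sum_{I,Q}(\cosh\lambda w_{I,Q}-1)\le\lambda^2\sum_k2^{-k}e^{k/2}k^\chi m_k\le C\lambda^2m\le C\epsilon^2p .$$
Thus $\Pr(|V'|>x/3)\le2\exp(-\epsilon p/3+C\epsilon^2p)\le2e^{-cp}$ for $\epsilon$ small enough. This proves $H(\alpha,\beta)$.

### The lower bound

Let $n_{k-1}<n\le n_k$. Then $n$ is of order $n_k$, and $k$ is of order $Ln$. Two consecutive epochs of level $k$ cover $[1,n]$.

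*Cases (i) and (ii).* Consider the zones of $D_k$ which are active in both epochs and whose cells all have sign $+$ in both. They contain none of $x_1,\dots,x_n$. Each zone has this property independently, with probability at least $2^{-4k}$, and there are more than $2^{5k}$ zones.

By Chernoff's bound, outside an event of probability $\exp(-c2^k)$ these zones have total measure at least $2^{-5k-2}$. Their side is of order $(k^\kappa/n_k)^{1/d}=k^{\kappa/d}2^{-25k}$. Lemma 1(c) gives $\rho_n\ge c((Ln)^\kappa/n)^{1/d}$.

*Case (iii).* Let $D$ be the union of the zones of $D_k$ that are active in both epochs. Outside an event of probability $\exp(-c2^k)$ we have $P(D)\ge2^{-3k-2}\ge2^{-4k}$.

Take $\nu=4k$, so that $n^{2/25}\le2^\nu\le n^{1/10}$. Each cell of $D$ carries at most two clusters of the sample. Hence, conditionally on everything but the signs, Lemma 5 applies with $q=ck^\chi$. It gives
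$$\rho_n\ge c\big((Ln)^{\chi+3/2}/n\big)^{1/2}=c\big((Ln)^\kappa/n\big)^{1/2}.$$

In all cases the exceptional probabilities are summable in $n$, and the Borel–Cantelli lemma applies. ∎

## 8. Extremal Mixing Sequences (Proof of Theorems 2(b) and 3(b))

Holding a value for a random time is a classical source of mixing examples; see Davydov (1973) and Doukhan, Massart and Rio (1994). In the version below, all values with the same nominal holding time are placed in the same slab of the cube.

### Construction

Let $T$ be a positive integer-valued variable with finite mean and with $\Pr(T=k)>0$ for all $k\ge1$. Let $(T_i)_{i\in\mathbb Z}$ be independent copies of $T$, and put
$$\iota(t)=\min\{i\le t:\ i+T_i>t\}.$$
This index is a.s. finite, and it is nondecreasing in $t$.

Call $i$ *fresh* if $\iota(i)=i$. This event depends only on $(T_j)_{j<i}$ and has probability $p_*=\prod_{j\ge1}\Pr(T\le j)>0$. If $i$ is fresh, then $\iota(t)=i$ for $i\le t<i+T_i$. Consequently
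$$p_k:=\Pr(T_{\iota(0)}=k)\ge p_*\,k\Pr(T=k).\tag{8.1}$$

Cut the cube along its first coordinate into slabs $G_k$ of widths $p_k$. Let the pairs $(T_i,Y_i)$ be independent, with $Y_i$ uniform on $G_{T_i}$ given $T_i$. Define $x_t=Y_{\iota(t)}$. This sequence is strictly stationary, with marginal law $P$.

Now replace the pairs with $i\le0$ by independent copies. The new sequence has the same law and is independent of $(x_t)_{t\le0}$. It agrees with the old one at all times $t\ge k$, unless $i+T_i>k$ for some $i\le0$ in one of the two versions. Hence
$$a(k)\le2\sum_{j\ge k}\Pr(T>j).\tag{8.2}$$

### Proof of Theorem 2(b)

Take $\Pr(T=k)$ proportional to $\exp(-2bk^\gamma)$. The mixing rate follows from (8.2). Let
$$\delta=1/(20d),\qquad q=\lfloor(\delta Ln/(2b))^{1/\gamma}\rfloor.$$
By (8.1), $p_q\ge cn^{-\delta}$, and the density of $Y_i$ on $G_q$ is at most $1/(p_*q)$.

Only finitely many $Y_i$ with $i\le0$ occur in $(x_t)_{t\ge1}$, and $q\to\infty$. So a.s., for large $n$, those of $x_1,\dots,x_n$ that lie in $G_q$ have $\iota(t)\ge1$ and are among $Y_1,\dots,Y_n$. We work on this event, which depends only on the $T_i$.

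*The case $d\ge3$.* Let $h=2^{-\mu}$ be as large as possible subject to $h^d\le\delta p_*qLn/(2n)$. For large $n$, a $\mu$-cube contained in $G_q$ avoids $Y_1,\dots,Y_n$ with probability at least $n^{-\delta}$. The total measure of the cubes which do so has mean at least $cn^{-2\delta}$. It changes by at most $h^d$ when one $Y_i$ is changed.

By the bounded differences inequality, this measure is at least half its mean outside an event of probability $\exp(-cn^{-1-4\delta}h^{-2d})$, which is summable. Since $n^{-2\delta}/h\to\infty$, Lemma 1(c) gives, a.s. for large $n$,
$$\rho_n\ge h/4\ge c\big((Ln)^{1+1/\gamma}/n\big)^{1/d}.$$

*The case $d=2$.* Write $Y_i=Y_i'$ or $Y_i=Y_i'+\mathbf e$, with $Y_i'\in\Lambda$. The choices between the two forms are fair signs, independent of all the pairs $(T_i,Y_i')$. So $(x_t)$ is a clustered sample, whose clusters are the level sets of $\iota$.

Let $\nu$ be the largest integer with $2^\nu\le n^{1/10}$. Let $D$ be the union of the $\nu$-cubes contained in $G_q\cap\Lambda$. Then $P(D)\ge p_q/2-2^{-\nu}\ge2^{-\nu}$ for large $n$.

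The number of clusters in a $2\nu$-cube $Q\subset D$ is at most the number of $i\in[1,n]$ with $Y_i'\in Q$. This is a binomial variable with mean at most $2nP(Q)/(p_*q)$, and this last quantity exceeds $\sqrt n$. By Chernoff's bound, outside an event of summable probability every such count is at most $4nP(Q)/(p_*q)$.

Apply Lemma 5 conditionally on the pairs $(T_i,Y_i')$, with $p_*q/4$ in place of $q$. It gives $\rho_n\ge c((Ln)^{3/2+1/\gamma}/n)^{1/2}$ a.s. for large $n$. ∎

### Proof of Theorem 3(b)

Take $\Pr(T=k)$ proportional to $k^{-r-2}$. Then $a(k)=O(k^{-r})$ by (8.2). Let $q=\lceil n^{1/(dr+1)}\rceil$.

By the ergodic theorem, the fresh times have density $p_*$. Freshness of $i$ depends only on the past, so the values of $T_i$ at the successive positive fresh times are independent copies of $T$. Since $d\ge2$, the quantity $nq^{-r-1}$ grows like a positive power of $n$. Chernoff's bound and the Borel–Cantelli lemma therefore show that a.s., for large $n$, there are $N\ge cnq^{-r-1}$ fresh times $i\in[1,n/2]$ with $T_i\ge q$.

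Let $A$ be the set of the corresponding $Y_i$. Then
$$P_n(A)\ge Nq/n,\qquad P(A^\varepsilon)\le N(2\varepsilon)^d.$$
Hence $P_n(A)>P(A^\varepsilon)+\varepsilon$ as soon as $(2\varepsilon)^d\le q/(2n)$ and $\varepsilon<Nq/(2n)$. It follows that
$$\rho_n\ge c\min\big((q/n)^{1/d},\ q^{-r}\big)\ge c\,n^{-r/(dr+1)}.\qquad∎$$

*Comment.* The coupling behind (8.2) bounds the coefficient of absolute regularity by the same quantity. Theorems 2 and 3 therefore remain optimal if strong mixing is replaced by that more restrictive condition.

## References

1. Borda, B.: Empirical measures and random walks on compact spaces in the quadratic Wasserstein metric. arXiv:2110.00295 (2021)
2. Cheng, X., Otto, F., Palmieri, M.: Asymptotics of a planar isoperimetric problem with a white-noise volume term. arXiv:2609.08726 (2026)
3. Cheng, X., Otto, F., Palmieri, M., Wachtel, A.: A geometrically linear approximation of min-max optimal matching. arXiv:2609.08680 (2026)
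4. Davydov, Yu.A.: Mixing conditions for Markov chains. Theory Probab. Appl. **18**, 312–328 (1973)
5. Dedecker, J., Kroll, M., Merlevède, F., Wendler, M.: The empirical process of strongly mixing data. arXiv:2612.26461 (2026)
6. Dehling, H., Philipp, W.: Almost sure invariance principles for weakly dependent vector-valued random variables. Ann. Probab. **10**, 689–701 (1982)
7. Doukhan, P., Massart, P., Rio, E.: The functional central limit theorem for strongly mixing processes. Ann. Inst. H. Poincaré Probab. Statist. **30**, 63–82 (1994)
8. Dudley, R.M.: The speed of mean Glivenko–Cantelli convergence. Ann. Math. Stat. **40**, 40–50 (1969)
9. Fournier, N., Guillin, A.: On the rate of convergence in Wasserstein distance of the empirical measure. Probab. Theory Relat. Fields **162**, 707–738 (2015)
10. Gaenssler, P.: A note on a result of Dudley on the speed of Glivenko–Cantelli convergence. Ann. Math. Stat. **41**, 1339–1343 (1970)
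11. Hernandez, F., Spector, D.: Fractional integration and optimal estimates for elliptic systems. Calc. Var. Partial Differential Equations **63** (2024)
12. Leighton, T., Shor, P.: Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. Combinatorica **9**, 161–187 (1989)
13. Massart, P.: About the Prohorov distance between the uniform distribution over the unit cube in $\mathbb R^d$ and its empirical measure. Probab. Theory Relat. Fields **79**, 431–450 (1988)
14. Merlevède, F., Peligrad, M., Rio, E.: Bernstein inequality and moderate deviations under strong mixing conditions. In: High Dimensional Probability V, IMS Collections **5**, 273–292 (2009)
15. Shor, P.W.: The average-case analysis of some on-line algorithms for bin packing. Combinatorica **6**, 179–200 (1986)
16. Shor, P.W., Yukich, J.E.: Minimax grid matching and empirical measures. Ann. Probab. **19**, 1338–1348 (1991)
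17. Yukich, J.E.: Optimal matching and empirical measures. Proc. Amer. Math. Soc. **107**, 1051–1059 (1989)
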